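\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\PoE}{\mathrm{PoE}}
\newcommand{\HSR}{\ensuremath{H_1}\textnormal{-SR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\title{Successive Rejects Algorithms Form a Complete Class under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive Rejects (SR) is a fixed-budget best-arm identification algorithm that samples all surviving arms equally, never recalls a rejected arm, and follows a clock fixed in advance. Khair and Komiyama showed that a tuned version, \HSR, attains at least $11/12$ of the optimal $H_1$-normalized error exponent. We determine exactly what adaptive algorithms can achieve when the guarantee must survive drift: the means may change with the sample index, as long as the best arm keeps its margins. The results hold for Gaussian arms and every $K$. First, every adaptive algorithm is matched, on all instances simultaneously, by a race, that is, by equal sampling with irreversible rejections. Second, every attainable guarantee that is invariant to arm labels and to the scale of the gaps is attained by SR with a deterministic schedule. We identify all undominated schedules and obtain the exact minimax rate for every invariant complexity measure. In particular, \HSR{} is exactly minimax among all adaptive algorithms, and this remains true when the only drift is a trend common to all arms. Finally, we find the exact minimax exponent when the gap is known. There a data-dependent clock is strictly better than every deterministic one.
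\end{abstract}

\section{Introduction}

In fixed-budget best-arm identification, a learner spends $T$ noisy observations on $K$ arms and then names the arm it believes to be best. Successive Rejects (SR; \citealp{audibert}) uses very little of the freedom that this problem offers. It gives all surviving arms the same number of samples. Its rejections are final. The times of the rejections, its \emph{clock}, do not depend on the data.

\citet{khair} optimized this clock for the complexity $H_1$, the sum of inverse squared gaps. For stationary Gaussian arms, their algorithm \HSR{} has normalized rate $1/(\sigma^2D_K)$, where
\[
 D_K=4+2\sum_{j=1}^{K-1}(j^{-1}+j^{-2}),
\]
and no adaptive algorithm improves on it by more than a factor $12/11$. They remark that this is surprising for so rigid an algorithm. They also observe that \HSR{} loses to original SR on an equal-gap instance, and they leave the tradeoff between early and late rejections open.

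Is this near-optimality a numerical accident of $H_1$, or is there a problem for which SR is exactly the right answer? We show that there is one. SR compares arms only on matching samples, so its guarantee does not need stationarity. Among guarantees with this robustness, the SR design loses nothing. The conclusion is a complete class theorem: one algorithm from the class matches a given competitor on every instance at once.

\subsection{Which comparisons can an algorithm trust?}

Arrange the potential rewards in a table with one row per arm. Column $n$ may be the $n$th test item, the $n$th simulation seed, the $n$th training epoch, or the $n$th day of an experiment. Rewards in one column are comparable. Rewards in different columns need not be, because items differ in difficulty, models improve with training, and days differ from each other.

We therefore ask that an error bound for gaps $\Delta_i$ hold whenever the best arm's mean exceeds that of arm $i$ by at least $\Delta_i$ in every column. Stationary rewards are a special case. So are stationary rewards plus a common trend, and learning curves that stay separated from the best one.

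\subsection{Contributions}

\begin{itemize}
\item \textbf{Equal sampling and final rejections lose nothing.} Every algorithm is matched on every instance by a race. This gives a necessary and sufficient condition for an arbitrary function of the instance to be an attainable error exponent (Theorem~\ref{thm:race}).
\item \textbf{A deterministic clock suffices for invariant guarantees.} For every algorithm, one SR schedule attains all of its guarantees that are invariant to labels and scale (Theorem~\ref{thm:complete}). The undominated schedules have an explicit description, which settles the early/late tradeoff for exponents under drift (Corollary~\ref{cor:frontier}).
\item \textbf{Exact minimax rates.} We give the minimax rate for every $K$ and every invariant complexity (Corollary~\ref{cor:minimax}). For $H_1$ it is $1/(\sigma^2D_K)$. A common additive trend already forces this value (Theorem~\ref{thm:trend}).
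\item \textbf{When an adaptive clock helps.} With a known gap, we determine the exact minimax exponent and show that no deterministic clock attains it (Theorem~\ref{thm:known}).
\end{itemize}

\subsection{Related work}

\paragraph{Elimination algorithms.}
Races go back to \citet{paulson} and \citet{maron}. \citet{shahrampour} study general deterministic schedules, and \citet{wang23} introduce a data-dependent clock. The distance $d_s$ below comes from the large-deviation analysis of SR \citep{wang23,wang24,komiyama26}. Our closest source is \citet{khair}. We use their rejection bound, their balancing of checkpoints, and their reference instance with widely separated gaps. Their exact optimality theorem compares \HSR{} only with other deterministic schedules.

\paragraph{Minimax rates and admissibility.}
For stationary arms, \citet{carpentier} prove that a factor $\log K$ is unavoidable. \citet{komiyama22} express the minimax rate as a limit of games with many batches, and our Lemma~\ref{lem:info} uses their change of measure along a trajectory. \citet{degenne} and \citet{goldberger} give obstructions to matching the static oracle everywhere. Uniform sampling is undominated for two Bernoulli arms \citep{wang24}, but is dominated by elimination for three or more Gaussian arms \citep{imbens}. These admissibility results concern one algorithm, whereas ours describe a whole frontier.

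\paragraph{Drifting means.}
Fixed gaps with varying means are a standard model in regret minimization \citep{zimmert}. For identification, \citet{allesiardo} analyze elimination with varying means, \citet{jamieson} treat deterministic learning curves, and \citet{zierahn} treat bounded common shifts with one pull per period. We know of no earlier complete class theorem in these models. The proof of Theorem~\ref{thm:trend} borrows the trace argument of block design theory \citep{kiefer}.

\section{From arbitrary adaptive algorithms to races and rejection schedules}

\subsection{Model and performance criterion}

An \emph{instance} is a vector $P\in\R^K$, $K\ge2$, with a unique best arm $i^\star=i^\star(P)$. Its gaps are $\Delta_i=P_{i^\star}-P_i$, and its sorted positive gaps are $\delta_1\le\dots\le\delta_{K-1}$. Put
\[
 \C(P)=\{\mu\in\R^K:\ \mu_{i^\star}-\mu_i\ge\Delta_i\text{ for all }i\ne i^\star\}.
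\]
The rewards form a table of independent variables $X_{i,n}\sim N(\mu_{i,n},\sigma^2)$, with $i\in[K]$ and $n\ge1$. The column means $\mu_n\in\R^K$ are fixed before the run. The table is
\begin{itemize}
\item \emph{stationary} for $P$ if $\mu_n=P$ for all $n$;
\item a \emph{common trend} for $P$ if $\mu_n=P+g_n\mathbf 1$ for some real numbers $g_n$;
\item \emph{drifting} for $P$ if $\mu_n\in\C(P)$ for all $n$.
\end{itemize}

An algorithm $\A$ reads at most $T$ cells and recommends an arm $J(T)$. It may be adaptive, randomized and dependent on $T$. In the \emph{standard protocol}, the $n$th pull of arm $i$ reveals $X_{i,n}$. Under \emph{free access}, the algorithm may read any unread cell at each step. Free access contains the standard protocol. It also contains experiments in calendar time, where any subset of arms may be measured once in each period. For stationary tables, both protocols are the usual bandit problem.

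Define
\begin{equation}\label{eq:exponent}
 \PoE_\A(P)=\sup_{\text{drifting tables for }P}\Pr\bigl(J(T)\ne i^\star\bigr),
 \qquad
 E_\A(P)=\liminf_{T\to\infty}\frac1T\log\frac1{\PoE_\A(P)}.
\end{equation}
Restricting the supremum to common trends, or to the stationary table, defines $E^{\rm tr}_\A$ and $E^{\rm st}_\A$. Thus $E_\A\le E^{\rm tr}_\A\le E^{\rm st}_\A$.

A \emph{guarantee} is a function $F$ from instances to $[0,\infty]$, and $\A$ \emph{attains} it if $E_\A\ge F$ everywhere. A guarantee is \emph{invariant} if it depends only on the sorted gaps and $F(\rho P)=\rho^2F(P)$ for all $\rho>0$. A complexity measure $H$ with values in $(0,\infty)$ is invariant if $1/H$ is. Examples are $H_1=\sum_k\delta_k^{-2}$ and $H_2=\max_k(k+1)\delta_k^{-2}$.

All error upper bounds below also hold for independent $\sigma^2$-sub-Gaussian entries.

\subsection{An information bound for every adaptive algorithm}

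Suppose the arms in $S$ display the means $x$. The evidence per column against the instance $P$ is
\[
 c_P(x,S)=\min_{\mu\in\C(P)}\sum_{i\in S}\frac{(x_i-\mu_i)^2}{2\sigma^2}.
\]
Let $j=i^\star(P)$. If $j\notin S$, the evidence is zero, because $\mu_j$ can be arbitrarily large. If $j\in S$, writing $\mu_j=x_j+y$ gives
\begin{equation}\label{eq:cost}
 c_P(x,S)=\frac1{2\sigma^2}\min_{y\ge0}\Bigl\{y^2+\sum_{i\in S\setminus\{j\}}(\Delta_i+x_i-x_j-y)_+^2\Bigr\}.
\end{equation}
We use two properties.
\begin{itemize}
\item[(C1)] $c_P(x,S)$ is nondecreasing in $S$. It vanishes unless $S$ contains $j$ and another arm.
\item[(C2)] An arm $i\ne j$ with $x_i\le x_j-\Delta_i$ can be deleted from $S$ without changing $c_P(x,S)$.
\end{itemize}

\begin{lemma}[Evidence along a trajectory]\label{lem:info}
Let $\A$ follow the standard protocol, and let $x:(0,1]\to\R^K$ be a step function. There are an arm $J$ and numbers $u_i\ge0$ with $\sum_iu_i\le1$ such that, for every instance $P$ with $i^\star(P)\ne J$,
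\[
 E_\A(P)\le\int_0^1c_P\bigl(x(t),\{i:u_i\ge t\}\bigr)\,dt.
\]
\end{lemma}

The proof is in Appendix~\ref{app:info}. Here $u_i$ is the fraction of the budget that arm $i$ receives when the table follows $x$.

\subsection{The class of races}

A \emph{race} keeps a set of active arms, initially $[K]$, and reads the columns in order, each for all active arms. Between columns it may reject arms permanently, by any rule based on the data. It recommends the last remaining arm. A race can be run in either protocol.

Every guarantee $F$ and integer $M\ge1$ define a \emph{canonical race}, which proceeds in stages. In stage $l$, each arm of the active set $A_l$ is pulled $m$ times, and $x^{(l)}$ is the vector of stage averages. An active arm $j$ is \emph{refuted} after $k\ge0$ stages if
\begin{equation}\label{eq:refute}
 \frac1M\sum_{l=1}^kc_P(x^{(l)},A_l)\ge F(P)
 \qquad\text{for every }P\text{ with }i^\star(P)=j.
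\end{equation}
Before each stage, the race rejects all refuted arms, except that it keeps one arm if all are refuted. It stops when one arm remains.

Let $L_M(F)$ be the supremum of $\sum_l|A_l|$ over all real input sequences $x^{(1)},x^{(2)},\dots$, where the sum is over executed stages. This worst-case length involves no probability and no optimization over algorithms. At horizon $T$, we take $M=\lceil\sqrt T\rceil$ and $m=\lfloor T/\max\{L_M(F),M\}\rfloor$, so the budget is respected.

\begin{theorem}[Races form a complete class]\label{thm:race}
In the standard protocol, the following are equivalent for any guarantee $F$.
\begin{enumerate}
\item[(i)] Some adaptive algorithm attains $F$.
\item[(ii)] $\limsup_{M\to\infty}L_M(F)/M\le1$.
\item[(iii)] The canonical race attains $F$.
\end{enumerate}
In particular, for every algorithm $\A$ there is a race $\A'$ with $E_{\A'}(P)\ge E_\A(P)$ for all $P$.
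\end{theorem}

No symmetry or regularity of $F$ is assumed. The main step, in Appendix~\ref{app:race}, shows that the race cannot run out of budget. Take any run of the race, and make each arm extremely poor after its rejection. On the resulting table, the race has used every informative comparison. Any other algorithm attaining $F$ must therefore sample each arm as long as the race did, up to one stage.

\subsection{The class of SR-type algorithms}

A \emph{schedule} is a vector $q=(q_2,\dots,q_K)$ with
\begin{equation}\label{eq:budget}
 q_2\ge\dots\ge q_K\ge0,\qquad 2q_2+\sum_{s=3}^Kq_s\le1.
\end{equation}
When $s$ arms remain, the algorithm SR$(q)$ brings each to the cumulative count $m_s=1+\lfloor(T-K)q_s\rfloor$ and rejects one with the lowest empirical mean. Define
\begin{equation}\label{eq:ds}
 d_s^2(P)=\min_{y\ge0}\Bigl\{y^2+\sum_{k=1}^{s-1}(\delta_k-y)_+^2\Bigr\},
 \qquad
 F_q(P)=\min_{2\le s\le K}\frac{q_s\,d_s^2(P)}{2\sigma^2}.
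\end{equation}
For original SR, $q_s\propto1/s$ and $F_q$ is its exact stationary exponent \citep{wang24,komiyama26}. The usual error bound for SR survives drift.

\begin{lemma}[Rejection bound under drift]\label{lem:sr}
For $T\ge K$, we have $\PoE_{{\rm SR}(q)}(P)\le2^{K-1}e^{-(T-K)F_q(P)}$. Moreover, $\frac s{s-1}d_s^2(P)$ is nondecreasing in $s$, and it equals $\delta^2$ when $\delta_1=\dots=\delta_{s-1}=\delta$.
\end{lemma}

The next theorem says that no other invariant guarantees are possible.

\begin{theorem}[SR-type algorithms form a complete class]\label{thm:complete}
For every adaptive algorithm $\A$, even with free access, there is a schedule $q$ such that every invariant guarantee attained by $\A$ is at most $F_q$ on every instance. Consequently, an invariant guarantee is attainable if and only if some \textup{SR}$(q)$ attains it.
\end{theorem}

Both statements are proved in Appendix~\ref{app:complete}. The schedule is read off from the behavior of $\A$ on stationary instances with widely separated gaps.

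\subsection{Undominated schedules and exact minimax rates}

Call an attainable invariant guarantee \emph{maximal} if no other attainable invariant guarantee is at least as large everywhere.

\begin{corollary}[The early/late frontier]\label{cor:frontier}
The maximal guarantees are exactly the functions $F_q$ with
\begin{equation}\label{eq:frontier}
 \tfrac12q_2\ge\tfrac23q_3\ge\dots\ge\tfrac{K-1}Kq_K>0,
 \qquad 2q_2+\sum_{s=3}^Kq_s=1.
\end{equation}
Every attainable invariant guarantee lies below one of them.
\end{corollary}

\begin{proof}
If $q_K=0$, then $F_q=0$. Otherwise, put $\eta_s=\frac{s-1}sq_s$ and replace each $\eta_s$ by $\min_{r\le s}\eta_r$. This uses no more budget, and it leaves $F_q$ unchanged by the monotonicity in Lemma~\ref{lem:sr}. Scaling up then gives \eqref{eq:frontier}. With Theorem~\ref{thm:complete}, this proves the last claim and shows that maximal guarantees have the stated form.

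Conversely, suppose $q$ satisfies \eqref{eq:frontier} and $F_q\le F_{q'}$ for a schedule $q'$. Take an instance with $s-1$ unit gaps and all other gaps sufficiently large. On it, $F_q=\eta_s/(2\sigma^2)$ and $F_{q'}\le\eta'_s/(2\sigma^2)$. Hence $q_s\le q_s'$ for every $s$, and the budget forces $q=q'$.
\end{proof}

Original SR and \HSR{} both satisfy \eqref{eq:frontier}. So neither guarantee can be improved to a larger invariant one, by any algorithm. A schedule that rejects two arms at the same checkpoint violates \eqref{eq:frontier}. This includes uniform sampling for $K\ge3$, in agreement with \citet{imbens}.

\begin{corollary}[Minimax rate for every invariant complexity]\label{cor:minimax}
Let $H$ be invariant, and put $b_s=\sup_P2/(H(P)d_s^2(P))$. In either protocol,
\begin{equation}\label{eq:minimax}
 \sup_\A\inf_PH(P)E_\A(P)=\frac1{\sigma^2\bigl(2b_2+\sum_{s=3}^Kb_s\bigr)}.
\end{equation}
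If $b_2<\infty$, the value is attained by \textup{SR}$(q)$ with $q_s\propto b_s$. Otherwise it is zero.
\end{corollary}

\begin{proof}
For $r>0$, the inequality $r/H\le F_q$ is equivalent to $q_s\ge\sigma^2rb_s$ for all $s$. The $b_s$ are nonincreasing because $d_s$ is nondecreasing in $s$. So such a schedule exists exactly when $\sigma^2r(2b_2+\sum_{s\ge3}b_s)\le1$. Now apply Theorem~\ref{thm:complete}.
\end{proof}

For $H_2$, the supremum defining $b_s$ is attained at $\delta_k=\sqrt{k+1}$. For the family $H^{(p)}=(\sum_k\delta_k^{-p})^{2/p}$, $0<p\le\infty$, with $H^{(\infty)}=\delta_1^{-2}$, Appendix~\ref{app:complete} gives
\begin{equation}\label{eq:bp}
 b_s=\frac{2s}{(s-1)^{1+2/p}}.
\end{equation}
At $p=2$ we have $H^{(2)}=H_1$. The schedule is then that of \HSR, and $2b_2+\sum_{s\ge3}b_s=D_K$.

\subsection{A common trend is enough}

Theorem~\ref{thm:complete} uses tables whose gaps vary between columns. For the family $H^{(p)}$, this freedom is unnecessary.

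\begin{theorem}[Exact optimality under a common trend]\label{thm:trend}
For $H=H^{(p)}$, $0<p\le\infty$, equation \eqref{eq:minimax} also holds with $E^{\rm tr}_\A$ in place of $E_\A$. In particular, in either protocol and for every $K\ge2$,
\[
 \sup_\A\inf_PH_1(P)E^{\rm tr}_\A(P)=\frac1{\sigma^2D_K},
\]
and \HSR{} attains the supremum.
\end{theorem}

Thus any improvement on the rate of \HSR{} for stationary arms is lost under some common trend. The reason is that reading $k$ cells of a column yields only $k-1$ contrasts. Appendix~\ref{app:trend} expands these in the Helmert basis and finds that every algorithm obeys the budget constraint of SR.

\section{Adaptive versus deterministic clocks}

\subsection{Unknown scale}

Among races, the conclusion of Theorem~\ref{thm:complete} holds for monotone guarantees even without drift.

\begin{proposition}[Races with stationary rewards]\label{prop:stationary}
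Let $F$ be invariant and nondecreasing in each gap. If a race $\A$ satisfies $E^{\rm st}_\A\ge F$, then $F\le F_q$ for some schedule $q$.
\end{proposition}

In the original model of \citet{khair}, \HSR{} is therefore minimax among all races, whatever clock and rejection statistic they use. The proof is at the end of Appendix~\ref{app:complete}.

\subsection{Known scale}

Scale invariance cannot be dropped from Theorem~\ref{thm:complete}. Consider the indifference-zone problem \citep{bechhofer}, in which the best arm is known to lead by at least $\delta$. Under drift, the objective is $\min_jE_\A(\delta e_j)$, where $e_j$ is the $j$th unit vector.

\begin{theorem}[Exact exponent for a known gap]\label{thm:known}
For $K\ge3$, let $\beta$ be the unique root in $(0,2)$ of $(K-3)\beta^2+2(8-K)\beta=16$. In the standard protocol,
\[
 \max_\A\min_jE_\A(\delta e_j)=\frac{\delta^2}{\sigma^2\bigl(8+(K-2)\beta\bigr)},
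\]
and the canonical race attains this value. The best value over the algorithms \textup{SR}$(q)$ is strictly smaller, namely $\delta^2/\bigl(\sigma^2(2K+2+2\sum_{j<K}j^{-1})\bigr)$.
\end{theorem}

For three arms, the two denominators are $9.6\sigma^2$ and $11\sigma^2$. When the scale is known, a race can tell that a trailing arm is already refuted and can pass its samples to the others. Appendix~\ref{app:known} computes the worst-case length of this race.

\section{Conclusion and limitations}

Under drift, equal sampling with final rejections attains every attainable error exponent. For invariant guarantees, a deterministic clock also suffices, so the choice of an algorithm reduces to the choice of a point satisfying \eqref{eq:frontier}. For $H_1$, that point is \HSR.

The results concern exponents at fixed $K$, and the converses are Gaussian. They do not determine the stationary minimax rate. The model allows one reading per arm in each column, so it does not cover unequal replication within a period. Theorems~\ref{thm:race} and~\ref{thm:known} are proved only for the standard protocol. For a general $F$, the test \eqref{eq:refute} need not be efficiently computable.

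\appendix

\section{Evidence along a trajectory}\label{app:info}

We use the following standard change of measure. Let an event $G_T$ be determined by the algorithm's internal randomness and a deterministic set of cells. Suppose that $G_T$ has probability bounded away from zero under a reference Gaussian table. Suppose also that, on those cells, the divergence from the reference to a second table is at most $TI+O(1)$. Then, under the second table,
\begin{equation}\label{eq:com}
 \Pr(G_T)\ge e^{-TI-o(T)}.
\end{equation}
Indeed, under the reference the log-likelihood ratio has mean at most $TI+O(1)$ and variance $O(T)$. It is therefore at most $TI+T^{2/3}$ with probability tending to one.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Run $\A$ on the reference table $\mu_n=x(n/T)$, $n\le T$, and let $N_i$ be the number of pulls of arm $i$. The pair $(N/T,J(T))$ lies in a compact set, so its law converges weakly along a subsequence of horizons. Let $(u,J)$ be in the support of the limit. For every $\varepsilon>0$, the event
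\[
 G_T=\{J(T)=J,\ |N_i/T-u_i|<\varepsilon\text{ for all }i\}
\]
has probability bounded away from zero for large $T$ in the subsequence. It is determined by the internal randomness and the cells with $n\le\min\{u_i+\varepsilon,1\}T$.

Fix $P$ with $i^\star(P)\ne J$, and put $S_\varepsilon(t)=\{i:u_i+\varepsilon\ge t\}$. Choose a step function $\mu(t)\in\C(P)$ that attains $c_P(x(t),S_\varepsilon(t))$. The table $\mu(n/T)$ is drifting for $P$, and $G_T$ implies an error on it. By \eqref{eq:com},
\[
 E_\A(P)\le\int_0^1c_P(x(t),S_\varepsilon(t))\,dt.
\]
The integrand is bounded uniformly in $\varepsilon$, and $S_\varepsilon=S_0$ outside a set of measure at most $K\varepsilon$. Let $\varepsilon\downarrow0$.
\end{proof}

\section{Completeness of races}\label{app:race}

\begin{proof}[Proof of Theorem~\ref{thm:race}]
Clearly (iii) implies (i). The last assertion follows from the equivalence with $F=E_\A$.

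\paragraph{(i) implies (ii).}
Let $\A$ attain $F$. We show that $L_M(F)\le M+K$ for every $M$. Fix an input sequence, and suppose that stage $\kappa\le M+1$ is executed. Then $A_\kappa$ contains two distinct arms $w,w'$. Let $k_i$ be the number of stages $l\le\kappa$ with $i\in A_l$, so that $k_w=k_{w'}=\kappa$.

An arm with $k_i\ge1$ is not refuted after $k_i-1$ stages. Hence there is an instance $P^i$ with best arm $i$ such that
\begin{equation}\label{eq:witness}
 \frac1M\sum_{l=1}^{k_i-1}c_{P^i}(x^{(l)},A_l)<F(P^i)\le E_\A(P^i).
\end{equation}
For a large number $R$, define a step function as follows. On $((l-1)/M,l/M]$ with $l<\kappa$, put $x_i(t)=x_i^{(l)}$ for $i\in A_l$ and $x_i(t)=-2R$ for $i\notin A_l$. On $((\kappa-1)/M,1]$, put
\[
 x_w(t)=0,\qquad x_{w'}(t)=-R,\qquad x_i(t)=-2R\quad(i\ne w,w').
\]
There are finitely many instances $P^i$ and finitely many inputs. By (C1) and (C2), we can fix $R$ so large that the following hold for every set $S$.
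\begin{enumerate}
\item[(a)] On the interval of a stage $l\le k_i-1$, we have $c_{P^i}(x(t),S)\le c_{P^i}(x^{(l)},A_l)$.
\item[(b)] For $t>(\kappa-1)/M$, we have $c_{P^w}(x(t),S)=0$.
\item[(c)] For $t>(\kappa-1)/M$, we have $c_{P^{w'}}(x(t),S)=0$ unless $w\in S$.
\end{enumerate}
Let $(u,J)$ be given by Lemma~\ref{lem:info} for this step function. By (a), (b) and \eqref{eq:witness}, the integral for $P^w$ is less than $E_\A(P^w)$. Therefore $J=w$.

Now take $i\ne w$ with $k_i\ge1$. The integral for $P^i$ is at least $E_\A(P^i)$. By (a) and \eqref{eq:witness}, its integrand must be positive at some $t>(k_i-1)/M$. Then (C1) gives $u_i>(k_i-1)/M$. For $i=w'$, property (c) also gives $u_w>(\kappa-1)/M$.

The last inequality rules out $\kappa=M+1$, so the race stops within $M$ stages. Taking $\kappa$ to be the final stage, we obtain
\[
 \sum_l|A_l|=\sum_ik_i\le\sum_i(Mu_i+1)\le M+K.
\]

\paragraph{(ii) implies (iii).}
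Put $L=\max\{L_M(F),M\}$. Then $L=(1+o(1))\sqrt T$ and $mM=(1-o(1))T$. Fix a drifting table for $P$. For all $i\in[K]$ and $l\le L$, let $x^{(l)}_i$ be the average of row $i$ over columns $(l-1)m+1,\dots,lm$, whether or not these cells are read. Let $\bar\mu^{(l)}_i$ be its mean. By convexity, $\bar\mu^{(l)}\in\C(P)$.

The variables $Y_{i,l}=m(x_i^{(l)}-\bar\mu_i^{(l)})^2/(2\sigma^2)$ are independent and satisfy $\Pr(Y_{i,l}\ge y)\le2e^{-y}$. Hence $\E e^{\lambda Y_{i,l}}\le2/(1-\lambda)$ for $0<\lambda<1$. If the best arm is rejected, then \eqref{eq:refute} holds for $P$, and so $\sum_{i,l}Y_{i,l}\ge mMF(P)$. Markov's inequality gives
\[
 \PoE(P)\le\Bigl(\frac2{1-\lambda}\Bigr)^{KL}e^{-\lambda mMF(P)}.
\]
The exponent is thus at least $\lambda F(P)$. Let $\lambda\uparrow1$.
\end{proof}

\section{Completeness of SR-type algorithms}\label{app:complete}

\begin{proof}[Proof of Lemma~\ref{lem:sr} and of \eqref{eq:bp}]
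We first show that
\begin{equation}\label{eq:dual}
 d_s^2(P)=\max_\alpha\frac{(\sum_{k<s}\alpha_k\delta_k)^2}{1+\norm\alpha^2},
\end{equation}
where $\alpha$ ranges over probability vectors on $\{1,\dots,s-1\}$. For $y\ge0$, we have $\sum_k\alpha_k\delta_k\le y+\sum_k\alpha_k(\delta_k-y)_+$. By Cauchy--Schwarz, the right side of \eqref{eq:dual} is therefore at most $d_s^2$. The minimizer in \eqref{eq:ds} satisfies $y=\sum_k(\delta_k-y)_+>0$, and $\alpha_k=(\delta_k-y)_+/y$ gives equality.

Fix a set of $s-1$ competitors $i_1,\dots,i_{s-1}$, listed by increasing gap, so that $\Delta_{i_k}\ge\delta_k$. Let $Q_i$ be the average of the first $m_s$ entries of row $i$, and let $\alpha$ attain \eqref{eq:dual}. Rejection of the best arm against this set implies $\sum_k\alpha_k(Q_{i^\star}-Q_{i_k})\le0$. This sum has mean at least $\sum_k\alpha_k\delta_k$ and variance proxy $\sigma^2(1+\norm\alpha^2)/m_s$. The event thus has probability at most $e^{-m_sd_s^2/(2\sigma^2)}$. Since $m_s\ge(T-K)q_s$, a union bound over the sets proves the error bound.

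For monotonicity, put $a=\norm\alpha^2\ge1/(s-1)$ and use the vector $(\alpha,a)/(1+a)$ for $d_{s+1}$. Its squared norm is $a/(1+a)$. Its weighted mean gap is no smaller, because $\delta_s$ is the largest gap involved. Hence
\[
 \frac{d_{s+1}^2}{d_s^2}\ge\frac{(1+a)^2}{1+2a}\ge\frac{s^2}{(s-1)(s+1)},
\]
as required. For equal gaps, uniform $\alpha$ is optimal in \eqref{eq:dual}, which gives the stated value.

Finally, uniform $\alpha$ and the power-mean inequality give $H^{(p)}d_s^2\ge(s-1)^{1+2/p}/s$. Equality is approached when $s-1$ gaps are equal and the rest tend to infinity. This proves \eqref{eq:bp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The second assertion follows from the first and Lemma~\ref{lem:sr}. For an integer $R\ge2$, use the stationary reference
\begin{equation}\label{eq:reference}
 \theta_i=-R^{2i},\qquad i\in[K].
\end{equation}
Every instance has a relabeled and rescaled copy $P'$ with $\theta\in\C(P')$. So if, for some $R$, the error of $\A$ on $\theta$ does not tend to zero, then $\A$ attains only the zero invariant guarantee. We may therefore assume that $\Pr_\theta(J(T)=1)\to1$ for every $R$.

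\paragraph{Extracting a schedule.}
At the end of a run, say that a column is \emph{charged to} $s\ge2$ if arm $s$ and some arm $i<s$ have both been read in it. Let $n_s$ count these columns. A column with $k\ge1$ cells read is charged to exactly $k-1$ arms. Counting the charge to arm~2 twice gives
\[
 2n_2+\sum_{s=3}^Kn_s\le T.
\]
Under $\theta$, take a subsequential weak limit of the law of $(n_s/T)_{s\ge2}$, and choose a point $u^R$ in its support. Next pass to a sequence $R\to\infty$ along which $u^R\to u$. Then $q_s=\min_{2\le r\le s}u_r$ is a schedule, and it depends only on $\A$.

\paragraph{A drifting alternative.}
Fix an instance $P$ and $s\ge2$, and put $\rho=R^{2s+1}$. Let $P'$ have best arm $s$. Give it the gaps $\rho\delta_1,\dots,\rho\delta_{s-1}$ on arms $1,\dots,s-1$, and the gaps $\rho\delta_s,\dots,\rho\delta_{K-1}$ on the remaining arms. As $R\to\infty$, the ratio $(\theta_i-\theta_s)/\rho$ tends to $0$ for $i<s$ and to $-\infty$ for $i>s$. Writing $c=c_{P'}(\theta,[K])$, we get from \eqref{eq:cost} that
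\begin{equation}\label{eq:limit}
 c/\rho^2\longrightarrow d_s^2(P)/(2\sigma^2).
\end{equation}
For large $R$, the set $\C(P')$ contains the following three vectors:
\begin{itemize}
\item $\mu^{\rm a}$, the nearest point to $\theta$, so that $\norm{\mu^{\rm a}-\theta}^2=2\sigma^2c$;
\item $\mu^{\rm b}$, obtained from $\theta$ by raising only arm $s$;
\item $\mu^{\rm c}$, obtained from $\theta$ by lowering only the arms $i<s$.
\end{itemize}
Before the run, give each column one of these three mean vectors, independently and uniformly. Every realization is drifting for $P'$. So $\PoE_\A(P')$ is at least the probability that $J(T)=1$ under this mixture.

\paragraph{Change of measure.}
Given a transcript, assign a type to each column that was touched. Use type a if the column is charged to $s$, type b if arm $s$ was not read in it, and type c otherwise. In columns of types b and c, all cells read have their reference means. Let $v$ list, over the cells read, the assigned mean minus the reference mean. Then $\norm v^2\le2\sigma^2cn_s$.

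At most $T$ columns are touched, so this assignment has mixture weight at least $3^{-T}$. Let $Z$ be the vector of standardized residuals of the cells read, relative to $\theta$. The likelihood ratio of the mixture to the reference is at least
\[
 3^{-T}\exp\Bigl(\frac{v^\top Z}\sigma-\frac{\norm v^2}{2\sigma^2}\Bigr)
 \ge3^{-T}\exp\bigl(-\sqrt{2cT}\,\norm Z-cn_s\bigr).
\]
Under the reference, successive residuals are independent standard normals. Hence $\norm Z^2\le2T$ with probability tending to one. For every $\varepsilon>0$, the event
\[
 \{J(T)=1,\ n_s\le(u_s^R+\varepsilon)T,\ \norm Z^2\le2T\}
\]
therefore has reference probability bounded away from zero along the chosen horizons. Integrating the likelihood ratio over it and letting $\varepsilon\downarrow0$ gives
\begin{equation}\label{eq:alt}
 E_\A(P')\le u_s^Rc+2\sqrt c+\log3.
\end{equation}

Let $F\le E_\A$ be invariant, so that $F(P')=\rho^2F(P)$. Divide \eqref{eq:alt} by $\rho^2$ and let $R\to\infty$. By \eqref{eq:limit}, $F(P)\le u_sd_s^2(P)/(2\sigma^2)$. This holds for every $s$, and $d_s$ is nondecreasing in $s$. Hence $F\le F_q$.
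\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
If the error on some reference \eqref{eq:reference} does not tend to zero, then $F(\theta)=0$. Monotonicity and invariance then give $F=0$. Otherwise, construct $u^R$, $q$, $P'$ and $\mu^{\rm a}$ as above.

When a race recommends arm~1, the number $n_s$ is the count at which it rejects arm $s$. The event that $s$ is rejected by count $(u_s^R+\varepsilon)T$ thus has reference probability bounded away from zero along the chosen horizons. It depends only on the first $(u_s^R+\varepsilon)T$ columns, and it implies an error on the stationary instance $\mu^{\rm a}$. By monotonicity and \eqref{eq:com},
\[
 F(P')\le F(\mu^{\rm a})\le E^{\rm st}_\A(\mu^{\rm a})\le u_s^Rc.
\]
Conclude from \eqref{eq:limit} as before.
\end{proof}

\section{A converse under a common trend}\label{app:trend}

\begin{proof}[Proof of Theorem~\ref{thm:trend}]
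Achievability follows from Corollary~\ref{cor:minimax} and $E^{\rm tr}_\A\ge E_\A$. For the converse, let a free-access algorithm satisfy $H^{(p)}E^{\rm tr}_\A\ge r>0$ on every instance.

\paragraph{The budget in the Helmert basis.}
For nonempty $S\subseteq[K]$, let $\Pi_S$ be the orthogonal projection onto the zero-sum vectors supported on $S$. The vectors
\[
 \phi_s=\frac{(s-1)e_s-\sum_{i<s}e_i}{\sqrt{s(s-1)}},\qquad2\le s\le K,
\]
form an orthonormal basis of the zero-sum subspace. So $\sum_s\phi_s^\top\Pi_S\phi_s=\operatorname{tr}\Pi_S=|S|-1$. Since also $\phi_2^\top\Pi_S\phi_2\le1$,
\begin{equation}\label{eq:trace}
 2\phi_2^\top\Pi_S\phi_2+\sum_{s=3}^K\phi_s^\top\Pi_S\phi_s\le|S|.
\end{equation}

\paragraph{Information under a random trend.}
At horizon $T$, draw the $g_n$ independently from $N(0,T)$. The columns are then independent with law $N(P,\Sigma)$, where $\Sigma=\sigma^2I+T\mathbf1\mathbf1^\top$. The error under this law is at most the worst-case error over common trends.

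Take $\theta$ from \eqref{eq:reference} and an instance $P=\theta+v$ whose best arm is not arm~1. The divergence between the two laws of the cells $S$ of one column is
\[
 I(S)=\frac{v^\top\Pi_Sv}{2\sigma^2}+\frac{|S|\,\bar v_S^2}{2(\sigma^2+|S|T)}
 \le\frac{v^\top\Pi_Sv}{2\sigma^2}+\frac{\norm v^2}{2T},
\]
where $\bar v_S$ is the average of $v$ on $S$. Put $I(\emptyset)=0$.

Suppose cell $i$ is read after the cells $S$ of the same column. Its two conditional laws have equal variances, and the difference of their means does not depend on the observed values. Their divergence is therefore $I(S\cup\{i\})-I(S)$. By the chain rule, the divergence between the two transcript laws is $\E_\theta\sum_nI(S_n)$, where $S_n$ is the set finally read in column $n$. This is at most
\[
 \frac{T\,v^\top\Lambda_Tv}{2\sigma^2}+\frac{\norm v^2}2,
 \qquad\text{where}\quad
 \Lambda_T=\frac1T\,\E_\theta\sum_{n:S_n\ne\emptyset}\Pi_{S_n}.
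\]
By data processing, the same divergence is at least
\[
 {\Pr}_\theta(J(T)=1)\log\frac1{{\Pr}_P(J(T)=1)}-\log2.
\]
Here $\Pr_\theta(J(T)=1)\to1$, because $r>0$. Let $\Lambda$ be a subsequential limit of $\Lambda_T$. It depends on $R$ but not on $v$, and
\begin{equation}\label{eq:trendinfo}
 E^{\rm tr}_\A(\theta+v)\le\frac{v^\top\Lambda v}{2\sigma^2}.
\end{equation}
By \eqref{eq:trace}, the numbers $u_s=\phi_s^\top\Lambda\phi_s$ satisfy $2u_2+\sum_{s\ge3}u_s\le1$.

\paragraph{One alternative per checkpoint.}
Take $v=\rho\phi_s$ with $\rho=R^{2s+1}$. For large $R$, arm $s$ is best in $\theta+v$. After division by $\rho$, its gaps tend to $\sqrt{s/(s-1)}$ on the arms $i<s$ and to infinity on the arms $i>s$. Hence $\rho^2H^{(p)}(\theta+v)\to2/b_s$, with $b_s$ as in \eqref{eq:bp}. Now \eqref{eq:trendinfo} gives $\sigma^2rb_s\le(1+o(1))u_s$ as $R\to\infty$. Summing over $s$, with $s=2$ counted twice, yields $\sigma^2r(2b_2+\sum_{s\ge3}b_s)\le1$.
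\end{proof}

\section{The exact exponent for a known gap}\label{app:known}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Measure rewards in units of $\delta$, and evidence and exponents in units of $\delta^2/\sigma^2$. Let $F=r$ on the instances $e_j$ and $F=0$ elsewhere, and write $c_j$ for $c_{e_j}$. Put $W=8+(K-2)\beta$. By Theorem~\ref{thm:race}, it suffices to show that $L_M(F)/M\to rW$.

Let $f_s(z)=(s-3)z^2+2(8-s)z-16$. The function $f_K$ is convex, with $f_K(0)=-16$ and $f_K(2)=4$. So $\beta$ exists and is unique. For $0<z<2$, the value $f_s(z)$ decreases in $s$. Hence $f_s(\beta)\ge0$ for all $s\le K$.

\paragraph{A weighted evidence bound.}
Let $S$ have $s\ge2$ arms. Give weight $\omega_j=4$ to two of them and $\omega_j=\beta$ to the rest. Put $W_s=8+(s-2)\beta$ and $\pi=\omega/W_s$, and regard all vectors as indexed by $S$. For $j\in S$, let $v_j=e_j-\pi$. Every $\mu\in\C(e_j)$ satisfies
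\[
 v_j^\top\mu=\sum_{i\ne j}\pi_i(\mu_j-\mu_i)\ge1-\pi_j.
\]
From $\frac12\norm{\mu-x}^2\ge v_j^\top(\mu-x)-\frac12\norm{v_j}^2$, we obtain
\[
 c_j(x,S)\ge\tfrac12(1-\norm\pi^2)-v_j^\top x.
\]
Equality holds at $x=\pi$, where $\mu=e_j$ gives $c_j=\frac12\norm{v_j}^2$. Since $\sum_j\omega_jv_j=0$,
\begin{equation}\label{eq:weighted}
 \sum_{j\in S}\omega_jc_j(x,S)\ge\frac{W_s}2(1-\norm\pi^2)=s+\frac{(s-2)f_s(\beta)}{2W_s}\ge s.
\end{equation}
Both inequalities are equalities when $s=K$ and $x=\pi$.

\paragraph{Upper bound on the length.}
Consider a run up to any executed stage, and give weight $4$ to two arms active in that stage. Sum \eqref{eq:weighted} over the stages that are not followed by a rejection. On these stages, the total evidence against each arm is less than $Mr$. Their total size is therefore at most $MrW$. There are fewer than $K$ other stages. Thus $L_M(F)\le MrW+K^2$.

\paragraph{Lower bound on the length.}
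While all $K$ arms are active, feed the race the input $x=\pi$. Each arm of weight $\beta$ then receives evidence $a$ per stage, and each arm of weight $4$ receives evidence $b<a$. Equality in \eqref{eq:weighted} says that $8b+(K-2)\beta a=K$.

The $K-2$ light arms are refuted after $k=\lceil Mr/a\rceil$ stages. For large $M$, the two heavy arms are not yet refuted. From then on, feed $x=0$, which gives each of them evidence $1/4$ per stage. The length is at least
\[
 Kk+8(Mr-kb)=8Mr+(K-2)\beta ak\ge MrW.
\]

\paragraph{Deterministic clocks.}
\citet[proof of their class-optimality theorem]{khair} show that SR$(q)$ has exponent at most $q_s(s-1)/(2s)$ on a stationary instance with $s-1$ unit gaps and all other gaps sufficiently large. If $q_K=0$, they show that the exponent on the equal-gap instance is zero. These instances lie in $\C(e_j)$. With Lemma~\ref{lem:sr}, the value of SR$(q)$ is therefore $\min_sq_s(s-1)/(2s)$. Its maximum under \eqref{eq:budget} is the reciprocal of
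\[
 8+\sum_{s=3}^K\frac{2s}{s-1}=2K+2+2\sum_{j<K}\frac1j.
\]
This exceeds $W$, because $\beta<2$.
\end{proof}

\end{document}
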